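# Pessimism Is Instance-Optimal for Model-Based Safe Reinforcement Learning with Lipschitz-Type Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning (RL) agent gives up reward because it distrusts its model. We determine how much it has to give up in each environment. We study episodic problems with a cost limit $C$, a known family of noise laws, and a baseline policy of cost at most $C/2$ in every model. The model class is given by known bounds on values and differences, such as Lipschitz constraints.

We prove that one pessimistic learner, which with high probability never deploys an infeasible policy, competes with all other learners. Suppose a learner has expected total cost at most $nC$ over $n$ episodes in every model, and averages reward $v$ in the true one. Then ours earns $v-O(\varepsilon)$ in all but $\Gamma n$ episodes. For Lipschitz dynamics with boundedly many inputs per coordinate and Gaussian or exponential-power noise, $\Gamma$ is polynomial in the problem size and $1/\varepsilon$, and only polylogarithmic in $1/C$ and the training length.

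The proof gives a dual formula for the best possible learning curve. For bounded stagewise classes with finitely many actions, a linear program with an additive penalty earns the same reward guarantee. Its cost is larger by a factor that, for the dynamics above at fixed dimension and horizon, is polylogarithmic. Finally, for Lipschitz closed loops, we derive the sharp worst-case trade-off between data and conservativeness.

## 1 Introduction

Safety requirements in robotics and driving often take the form of a very small cost limit, such as one collision in a million trips. An agent that learns in such a system should respect the limit throughout training. It may also have to finish training long before it could expect to see a single collision.

Model-based RL is a natural approach, since a model can assess events that have not happened. Ma et al. (2022) guard against model errors with a conservative and adaptive penalty (CAP). They add an uncertainty term to the predicted cost and prove that the resulting policies are safe. They also observe that the provable penalty is too cautious to use, so they shrink it using observed costs, without a guarantee.

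Both mechanisms are limited when the cost limit $C$ is small. The provable penalty admits no policy until there are order $C^{-2}$ samples. Cost feedback from a rare failure is typically zero for the first $o(1/C)$ episodes. This leaves a basic question: *how conservative does a safe learner have to be, in a given environment and after a given amount of experience?*

We answer it for Lipschitz-type model classes with a **c**onservative and **a**daptive **b**arrier method (**CAB**). There are two ideas.

First, we identify what stops a safe learner. Suppose the dynamics are revealed exactly on some set of state-action pairs. The set is a barrier if every policy that can then be certified safe rarely leaves it. We show that a barrier confines every learner, including one that spends its whole risk allowance in a few bold episodes.

Second, we show that barriers are the only obstacle. A pessimistic learner can keep enlarging the set it knows until that set is a barrier. It knows the set only roughly, while a competitor may know it very precisely. In our classes the extra precision is almost worthless, because any model that nearly agrees with the truth on a set is close to one that agrees exactly.

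Under the assumptions of Section 3, our contributions are:

- a zero-violation learner that matches every learner respecting the limit on average, in every environment of the class, up to a factor $\Gamma$ in time and $O(\varepsilon)$ in reward (Theorem 4.3);
- a dual formula for the optimal learning curve, to the same accuracy (Corollary 4.4);
- an additive penalty with the same reward guarantee at a bounded multiple of the cost, for bounded stagewise classes with finite action sets (Theorem 4.5);
- the sharp worst-case trade-off between data and conservativeness for Lipschitz closed loops with exponential-power noise, at fixed dimension and horizon (Theorem 5.1).

## 2 Related Work

**Safe RL.** Zero-violation regret bounds are known for tabular problems (Liu et al. 2021; Bura et al. 2022; Yu et al. 2024) and linear ones (Kitamura et al. 2025). They are worst-case bounds that grow polynomially in the inverse of the baseline's margin, which is at most $C$. We take the device of mixing with a baseline from this literature.

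**Model-Based Safe RL.** The closest algorithms expand a pessimistically safe set of policies under a kernel model (As et al. 2025; Prajapat et al. 2025; Wendl et al. 2026; Vignola et al. 2026). They use additive safety margins. Comparison with a safely reachable set goes back to Sui et al. (2015). Limits of safe learning are studied by Ahmadi et al. (2023) and Saligrama (2026). To our knowledge, none of these works compares one learner with all others under a small expected-cost limit. Our model classes and their kernel classes are incomparable.

CAB's algorithmic parts are familiar. Known sets come from Kearns and Singh (2002) and Li, Littman, and Walsh (2008). Escape policies appear in Akametalu et al. (2014) and Bossens and Bishop (2021). Our penalty is a robust value function (Iyengar 2005; Nilim and El Ghaoui 2005). The closure of difference constraints under clipping is standard (Murota 2003). What is new is the proof that no other learner does substantially better.

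**Rare Events.** Deo and Murthy (2025) and Choi et al. (2026) use tail scaling to solve static chance-constrained programs with far fewer than $1/C$ samples. Hutchinson, Jiang, and Alizadeh (2026) treat chance-constrained linear systems. In the Gaussian case, the exponent $\theta$ of Section 5 has the form of the strong data processing bound of Klartag and Ordentlich (2024). We do not use their result.

## 3 Preliminaries

We consider a constrained MDP with horizon $H$ and fixed initial state $s_0$. Write $z_h=(h,s_h,a_h)\in\mathcal Z$ for $0\le h<H$. Transitions follow
$$s_{h+1}\sim Q(\cdot\mid z_h,f(z_h)),$$
where $Q$ is known and $f:\mathcal Z\to\mathbb R^p$ is unknown. The main example is $s_{h+1}=f(z_h)+\xi_{h+1}$ with a known noise law.

Rewards and costs are known and nonnegative. We normalize them so that $\sum_{h<H}r(z_h)\le1$ and $\sum_{h=1}^Hc_h(s_h)\le1$ for every sequence of states and actions. Their expectations under model $g$ and policy $\pi$ are $J^g(\pi)$ and $J_c^g(\pi)$. The cost limit is $C\in(0,1)$.

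Policies may be randomized and history-dependent. A convex combination of policies draws one of them at the start of the episode. All sets, suprema and selections below are assumed measurable.

The model class $\mathcal F\ni f$ consists of all maps $g$ with
$$\underline f_i(z)\le g_i(z)\le\overline f_i(z),\qquad g_i(z)-g_i(z')\le\omega_i(z,z')\qquad\text{for all }i,z,z'.\tag{1}$$
The bounds are known and may be infinite. This form expresses coordinatewise Lipschitz or Hölder continuity, monotonicity, dependence on few inputs, and a nominal model with a bounded residual.

**Assumption 3.1 (Baseline).** A known policy $\pi_0$ has $J_c^g(\pi_0)\le C/2$ for all $g\in\mathcal F$.

An $n$-episode learner is *admissible* if its expected total cost is at most $nC$ in every $g\in\mathcal F$. Our benchmark is
$$v_n(f)=\sup_{\text{admissible learners}}\ \frac1n\,\mathbb E_f[\text{total reward in }n\text{ episodes}].$$
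A competitor may be designed with $f$ in mind, use unlimited computation, and exceed the limit in individual episodes. A learner that is feasible throughout with probability at least $1-\varepsilon C/2$ becomes admissible after mixing in $\pi_0$ with weight $\varepsilon$. A learner with weaker confidence counts only if its expected total cost meets the limit.

Fix a training length $K$, an accuracy $\varepsilon\in(0,1/20]$ and a confidence parameter $\delta\in(0,\varepsilon C/2]$. Put $\iota=\varepsilon C/(20K)$. The next two assumptions share a resolution $\zeta>0$. Proposition 4.6 verifies both.

**Assumption 3.2 (Relative Continuity).** Suppose two maps $g,g'$ obey the value bounds in (1), and $\|g(z)-g'(z)\|_\infty\le\zeta$ for all $z$. Then $\mathbb P^\pi_g(E)\le(1+\varepsilon)\mathbb P^\pi_{g'}(E)+\iota$ for every policy $\pi$ and event $E$.

**Assumption 3.3 (Calibrated Model).** Before episode $k$, an estimator outputs a set $\mathcal K_k\subseteq\mathcal Z$ and an estimate $\hat f_k$. For any $f\in\mathcal F$ and any behavior, the following hold with probability at least $1-\delta$:

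- $\|\hat f_k-f\|_\infty\le\zeta/2$ on $\mathcal K_k$ for all $k\le K$;
- at most $m$ episodes $k\le K$ visit a pair outside $\mathcal K_k$.

## 4 CAB: Conservative and Adaptive Barrier

We first bound what any admissible learner can earn, and then give a learner that meets the bound. Proofs are in Appendix A.

### 4.1 Cost Barriers

For $\mathcal K\subseteq\mathcal Z$, let $\tau$ be the first $h$ with $z_h\notin\mathcal K$, and let $\tau=H$ if there is none. The episode *exits* if $\tau<H$. The *stopped trajectory* ends at $z_\tau$ if the episode exits, and is the whole trajectory otherwise.

Exact knowledge of $f$ on $\mathcal K$ would certify the policies
$$\mathcal S(f,\mathcal K)=\{\pi:\ J_c^g(\pi)\le C\text{ for all }g\in\mathcal F\text{ with }g=f\text{ on }\mathcal K\}.$$
Define their best reward and largest exit probability:
$$\operatorname{val}(\mathcal K)=\sup_{\pi\in\mathcal S(f,\mathcal K)}J^f(\pi),\qquad \operatorname{leak}(\mathcal K)=\sup_{\pi\in\mathcal S(f,\mathcal K)}\mathbb P_f^\pi(\tau<H).$$
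The *barrier value* is
$$B_n(f)=\inf_{\mathcal K\subseteq\mathcal Z}\big[\operatorname{val}(\mathcal K)+4n\operatorname{leak}(\mathcal K)\big].\tag{2}$$
Taking $\mathcal K=\mathcal Z$ shows that $B_n(f)$ is at most the optimal constrained value $J^*$.

**Lemma 4.1 (Barrier Upper Bound).** Under Assumption 3.1, $v_n(f)\le B_n(f)$ for all $f\in\mathcal F$ and $n\ge1$.

The proof averages the learner's episodes, up to its first exit, into one policy. Until that exit the learner behaves identically in all models that agree on $\mathcal K$. The averaged policy is therefore nearly safe in all of them at once.

### 4.2 Adaptive Cost Barriers

Formula (2) refers to exact knowledge, which no learner has. The next lemma shows that resolution $\zeta$ is enough.

**Lemma 4.2 (Relative Cost Simulation).** Suppose Assumption 3.2 holds, and fix $\mathcal K$.

(a) Let $g,g'$ obey the value bounds and differ by at most $\zeta$ on $\mathcal K$. If $Y\in[0,1]$ is a function of the stopped trajectory, then $\mathbb E^\pi_gY\le(1+\varepsilon)\mathbb E^\pi_{g'}Y+\iota$.

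(b) Let $f,g\in\mathcal F$ differ by at most $\zeta$ on $\mathcal K$. Then $J_c^g(\pi)\le(1+2\varepsilon)C$ for every $\pi\in\mathcal S(f,\mathcal K)$.

Part (b) also controls the cost incurred after an exit. It is the only place where the main theorem uses the form (1).

> **Algorithm 1: Safe MBRL with CAB**
>
> For episode $k=1,\dots,K$:
>
> 1. Form $\mathcal V_k=\{g\in\mathcal F:\|g-\hat f_k\|_\infty\le\zeta/2\text{ on }\mathcal K_k\}$. If it is empty, deploy $\pi_0$ for this episode. Otherwise pick $\hat g\in\mathcal V_k$.
> 2. Form $\mathcal S_k=\{\pi:J_c^g(\pi)\le C\text{ for all }g\in\mathcal V_k\}$.
> 3. Choose $\pi^+\in\mathcal S_k$ that maximizes $\hat J(\pi)=\mathbb E^\pi_{\hat g}\sum_{h<\tau}r(z_h)$ to within $\varepsilon$. Here $\tau$ is the exit time from $\mathcal K_k$.
> 4. Choose $\pi^e\in\mathcal S_k$ that maximizes $\mathbb P^\pi_{\hat g}(\tau<H)$ to within a factor of two.
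> 5. Deploy $\pi_k=(1-2\varepsilon)\pi^++\varepsilon\pi^e+\varepsilon\pi_0$.

**Theorem 4.3 (Instance Optimality with Zero Training Violations).** Suppose Assumptions 3.1–3.3 hold, and let
$$\Gamma=8\varepsilon^{-2}\big(m+\ln(K/\delta)\big).$$
For every $f\in\mathcal F$, with probability at least $1-2\delta$:

(i) $J_c^f(\pi_k)\le C$ for every $k\le K$;

(ii) for every $n\ge1$, all but at most $\Gamma n$ of the $K$ episodes satisfy
$$J^f(\pi_k)\ \ge\ B_n(f)-16\varepsilon\ \ge\ v_n(f)-16\varepsilon .$$

The algorithm does not know $n$ and has no penalty scale to tune. The theorem needs no stability, coverage or connectivity assumption, and it does not restrict the policies. Some overhead is unavoidable: when all costs are zero, $v_1(f)$ is already the optimal value.

CAB is itself admissible, so the barrier value describes the optimal learning curve from both sides.

**Corollary 4.4 (Learning–Barrier Duality).** Under the same assumptions, if $n\le\varepsilon K/\Gamma$, then
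$$v_n(f)\le B_n(f)\le v_K(f)+18\varepsilon.$$
Moreover, $B_n(f)\ge J^*-\varepsilon$ whenever $n\ge1/(\varepsilon C^2)$.

Thus, given enough episodes, CAB approaches the global constrained optimum. Before then, it is nearly as far along as any admissible learner could be with a factor $\Gamma/\varepsilon$ fewer episodes.

### 4.3 CAB with an Additive Penalty

The set $\mathcal S_k$ has one constraint per plausible model, and we do not claim that optimizing over it is tractable. CAP instead uses one linear constraint on occupancy measures. We now give the penalty that makes this form competitive.

Call $\mathcal F$ *stagewise* if $\omega_i(z,z')=\infty$ whenever $z$ and $z'$ belong to different steps. Set $\kappa_k(H,\cdot,\cdot)=0$ and, for $z=(h,s,a)$,
$$\kappa_k(z)=\sup_{g\in\mathcal V_k}\ \mathbb E_{s'\sim Q(\cdot\mid z,g(z))}\Big[c_{h+1}(s')+\min_{a'}\kappa_k(h+1,s',a')\Big].\tag{3}$$
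This is the worst-case cost of the best recovery from $z$. The penalized cost is
$$\hat J_\kappa(\pi)=\mathbb E^\pi_{\hat g}\Big[\sum_{h=1}^{\tau}c_h(s_h)+\kappa_k(z_\tau)\Big],\tag{4}$$
where the last term is zero if $\tau=H$.

**Theorem 4.5 (Additive Penalty Guarantee).** In addition to Assumptions 3.1–3.3, suppose that the action set is finite, $\mathcal F$ is stagewise, and $\overline f_i-\underline f_i\le D$ for some $D>0$. Let $G=(2+D/\zeta)^{pH}$. Modify Algorithm 1 in two ways:

- replace $\mathcal S_k$ by $\{\pi:\hat J_\kappa(\pi)\le3GC\}$;
- after step $\tau$, let $\pi^+$ and $\pi^e$ take actions that minimize $\kappa_k$.

Then Theorem 4.3 holds with (ii) unchanged and with cost at most $4GC$ in (i).

Both objectives and the constraint are now linear in the occupancy measure of the stopped model. Steps 3 and 4 are therefore linear programs, which are infinite-dimensional if the state space is infinite. The factor $G$ is exponential in $pH$. For fixed $p$, $H$, $D$ and $\varepsilon$, it is polylogarithmic in $K/C$ in the setting below.

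### 4.4 CAB for High-Dimensional States

We now verify the assumptions for continuous dynamics. Let $\|\cdot\|$ be the $\ell_q$ norm, with $q\ge1$, and suppose
$$s_{h+1}=f(z_h)+\xi_{h+1}\in\mathbb R^d,\qquad \xi_h\ \text{i.i.d. with density}\propto e^{-\|\xi\|^q}.\tag{5}$$
After rescaling, $q=2$ is Gaussian noise and $q=1$ is Laplace noise.

**Proposition 4.6 (Polylogarithmic Overhead).** Assume (5). Suppose that, at each step, each coordinate of each $g\in\mathcal F$ is $\ell$-Lipschitz in the sup norm in a known set of at most $j$ coordinates of $(s,a)$, and ignores the others. Suppose also that, for any model and behavior, all states and actions in $K$ episodes lie in a known box of side $R$ with probability at least $1-\delta/2$.

Then Assumptions 3.2 and 3.3 hold with $1/\zeta$, $m$ and $\Gamma$ polynomial in
$$d,\quad H,\quad \ell,\quad R,\quad 1/\varepsilon,\quad \ln\frac{K}{C\delta}.$$
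The degree depends only on $j$ and $q$.

For $K$ and $1/\delta$ polynomial in $1/C$, and the other parameters polylogarithmic, we get $\Gamma=C^{-o(1)}$. CAB then attains the best possible exponent of training time in each individual environment.

## 5 Case Study: Lipschitz Closed Loops

We use the duality to answer two concrete questions.

- **(Q1)** Can a safe learner use its full cost limit after far fewer than $1/C$ episodes?
- **(Q2)** With less data than that requires, how much of the limit must it leave unused?

**Setting.** Assume (5) with $q>1$, and Assumption 3.1. Fix $d$, $H\ge2$ and $\rho>0$.

A deterministic Markov policy is *regular* if $s\mapsto g(h,s,\pi_h(s))$ is $\rho$-Lipschitz for all $g\in\mathcal F$ and $h$. Two regular policies are *adjacent* if these maps differ by at most $1$ for all $g,h,s$. Assume that $\pi_0$ is regular.

Let $J^*(b)$ be the supremum of $J^f(\pi)$ over policies joined to $\pi_0$ by a finite chain of adjacent regular policies, in which every member other than $\pi_0$ has true cost at most $b$. The chain may have any length.

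Put $q'=q/(q-1)$ and
$$\theta=1-\Big(\sum_{j=0}^{H-1}\rho^{jq'}\Big)^{-1},\qquad \beta^*(\alpha)=\alpha+\frac{\big(1-\theta^{1/q'}\alpha^{1/q}\big)^q}{(1-\theta)^{q-1}}\quad(0\le\alpha\le\theta).$$
The function $\beta^*$ decreases strictly from $(1-\theta)^{1-q}$ to $\beta^*(\theta)=1$.

**Theorem 5.1 (Data–Conservativeness Trade-off).** Fix $\alpha\in(0,1)$ and $\beta\ge1$.

(a) Suppose that $\alpha>\theta$, or that $\alpha\le\theta$ and $\beta>\beta^*(\alpha)$. If $C$ is small enough in terms of $d,H,q,\rho,\alpha,\beta,\varepsilon$, then every instance satisfies
$$B_n(f)\ge J^*(C^\beta)-\varepsilon\qquad\text{for all }n\ge C^{-\alpha}.$$

(b) Suppose that $\alpha<\theta$ and $\beta<\beta^*(\alpha)$. Then, as $C\to0$, there are one-dimensional instances with $J^*(C^\beta)=1$ and $v_n(f)\to0$ uniformly over $n\le C^{-\alpha}$. These instances satisfy Proposition 4.6 with $R=O(\ln(K/\delta))$.

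**Results.** Suppose $\Gamma=C^{-o(1)}$. For any $\alpha\in(\theta,1)$, CAB earns $J^*(C)-17\varepsilon$ in all but $C^{-\alpha-o(1)}$ episodes, and the threshold $\theta$ cannot be lowered. The expected total cost of that many episodes tends to zero. This answers Q1.

The curve $\beta^*$ answers Q2. For Gaussian noise it is
$$\beta^*(\alpha)=1+\frac{(\sqrt\theta-\sqrt\alpha)^2}{1-\theta},$$
and $\theta<\rho^2$ whenever $\rho<1$. At $\rho=1/2$, for example, $C^{-1/4}$ episodes suffice for small $C$.

## 6 Conclusion

For model classes of the form (1), barriers are the only obstacle to safe learning, up to the factor $\Gamma$ in time and $O(\varepsilon)$ in reward. A pessimistic learner that is feasible in every episode is therefore nearly as good as any learner that is safe only on average. For bounded stagewise classes, the right charge for an unknown state-action pair is its worst-case recovery cost, up to the factor in Theorem 4.5.

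The guarantees require a correct noise family and correct bounds in (1). They do not cover kernel balls or networks of fixed size, which are generally not closed under clipping. We leave open whether the factor $G$ can be removed while keeping planning tractable.

## References

- Ahmadi, Chaudhry, Sindhwani, Tu (2023). Safely learning dynamical systems. arXiv:2305.12284.
- Akametalu et al. (2014). Reachability-based safe learning with Gaussian processes. *CDC*.
- As et al. (2025). ActSafe: Active exploration with safety constraints for reinforcement learning. *ICLR*.
- Bossens, Bishop (2021). Explicit explore, exploit, or escape ($E^4$). arXiv:2111.07395.
- Bura et al. (2022). DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*.
- Choi, Deo, Lagoa, Subramanyam (2026). Decision scaling for rare chance-constrained programs. arXiv:2603.17344.
- Deo, Murthy (2025). The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728.
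- Hutchinson, Jiang, Alizadeh (2026). Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kitamura et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138.
- Klartag, Ordentlich (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
- Li, Littman, Walsh (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- Liu et al. (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- Ma, Shen, Bastani, Jayaraman (2022). Conservative and adaptive penalty for model-based safe reinforcement learning. *AAAI*. arXiv:2112.07701.
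- Murota (2003). *Discrete Convex Analysis*. SIAM.
- Nilim, El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Prajapat, Köhler, Zeilinger, Krause (2025). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.
- Saligrama (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
- Sui, Gotovos, Burdick, Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Vignola et al. (2026). Sampling-based safe reinforcement learning. arXiv:2605.19469.
- Wendl et al. (2026). Safe exploration via policy priors. arXiv:2601.19612.
- Yu, Lee, Overman, Lee (2024). Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158.

## Appendix A: Proofs

We prove the results in the order in which they were stated.

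### Lemma 4.1 (Barrier Upper Bound)

*Proof.* Fix $\mathcal K$ and an admissible learner with average reward $v$ in $f$. Let $T$ be its first episode that exits, and put $x=\mathbb P_f(T\le n)$.

Define a one-episode policy $\bar\pi$ as follows. Draw $k$ uniformly from $\{1,\dots,n\}$, and privately simulate the learner's first $k-1$ episodes in $f$. If none exits, act as the learner would in episode $k$ after that history. Otherwise follow $\pi_0$.

Let $g\in\mathcal F$ equal $f$ on $\mathcal K$. On the event $\{T\ge k\}$, the learner's randomness and first $k-1$ episodes have the same joint law in $g$ and $f$. Writing $W_k\ge0$ for the cost of episode $k$, admissibility gives
$$J_c^g(\bar\pi)=\frac1n\sum_{k=1}^n\Big(\mathbb E_g[W_k;\,T\ge k]+\mathbb P_f(T<k)\,J_c^g(\pi_0)\Big)\le C+\frac{xC}2.$$
Hence $\pi'=(\bar\pi+x\pi_0)/(1+x)$ belongs to $\mathcal S(f,\mathcal K)$.

In $f$, the policy $\bar\pi$ exits with probability at least $\frac1n\sum_k\mathbb P_f(T=k)=x/n$. So $\pi'$ exits with probability at least $x/(2n)$, and $x\le2n\operatorname{leak}(\mathcal K)$.

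Also $J^f(\bar\pi)\ge v-x$, so $\operatorname{val}(\mathcal K)\ge J^f(\pi')\ge v-2x$. Therefore $v\le\operatorname{val}(\mathcal K)+4n\operatorname{leak}(\mathcal K)$. ∎

### Lemma 4.2 (Relative Cost Simulation)

*Proof.* Integrating over level sets extends Assumption 3.2 from events to variables in $[0,1]$.

(a) Replace $g'$ by $g$ outside $\mathcal K$. This leaves the law of the stopped trajectory under $g'$ unchanged. The two maps now differ by at most $\zeta$ everywhere, so Assumption 3.2 applies.

(b) Define
$$\tilde g_i=\max\{g_i-\zeta,\ \min\{f_i,\ g_i+\zeta\}\}.$$
The difference constraints in (1) are preserved by adding constants and by taking pointwise maxima and minima. The value bounds hold because $\tilde g_i(z)$ lies between $f_i(z)$ and $g_i(z)$. Thus $\tilde g\in\mathcal F$.

By construction, $\tilde g=f$ on $\mathcal K$, and $\tilde g$ is within $\zeta$ of $g$ everywhere. Hence
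$$J_c^g(\pi)\le(1+\varepsilon)J_c^{\tilde g}(\pi)+\iota\le(1+2\varepsilon)C.\qquad∎$$

### Theorem 4.3 (Instance Optimality with Zero Training Violations)

*Proof.* Call episode $k$ *calibrated* if $f\in\mathcal V_k$. This is determined before the episode starts. The first four steps concern a calibrated episode.

*Safety.* Both $\pi^+$ and $\pi^e$ have true cost at most $C$, so
$$J_c^f(\pi_k)\le(1-\varepsilon/2)C.\tag{6}$$

*Certification.* For $\pi\in\mathcal S(f,\mathcal K_k)$, put $\pi^\circ=(1-4\varepsilon)\pi+4\varepsilon\pi_0$. Every $g\in\mathcal V_k$ is within $\zeta$ of $f$ on $\mathcal K_k$. Lemma 4.2(b) gives
$$J_c^g(\pi^\circ)\le(1-4\varepsilon)(1+2\varepsilon)C+2\varepsilon C\le C.$$
So $\pi^\circ\in\mathcal S_k$.

*Reward.* By Lemma 4.2(a), expected stopped rewards in $f$ and $\hat g$ differ by at most $2\varepsilon$. For $\pi\in\mathcal S(f,\mathcal K_k)$,
$$J^f(\pi)-\operatorname{leak}(\mathcal K_k)\le\hat J(\pi)+2\varepsilon\le\hat J(\pi^\circ)+6\varepsilon\le\hat J(\pi^+)+7\varepsilon\le J^f(\pi^+)+9\varepsilon.$$
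Since $\pi_k$ gives weight $1-2\varepsilon$ to $\pi^+$,
$$J^f(\pi_k)\ge\operatorname{val}(\mathcal K_k)-\operatorname{leak}(\mathcal K_k)-11\varepsilon.$$
If $\operatorname{leak}(\mathcal K_k)\le\varepsilon/n$, then (2) gives $\operatorname{val}(\mathcal K_k)\ge B_n(f)-4\varepsilon$. In that case $J^f(\pi_k)\ge B_n(f)-16\varepsilon$.

*Exploration.* Suppose instead that $\operatorname{leak}(\mathcal K_k)>\varepsilon/n$, with $n\le K$. Some $\pi\in\mathcal S(f,\mathcal K_k)$ exits with probability above $\varepsilon/n$. Apply Lemma 4.2(a) to $\pi$, pass to $\pi^\circ$, use the choice of $\pi^e$, and apply the lemma again. This yields
$$\mathbb P_f^{\pi^e}(\tau<H)\ge\frac1{1+\varepsilon}\Big(\frac{1-4\varepsilon}2\cdot\frac{\varepsilon/n-\iota}{1+\varepsilon}-\iota\Big)\ge\frac{\varepsilon}{4n},$$
where we used $\varepsilon\le1/20$ and $\iota\le\varepsilon/(20n)$. So $\pi_k$ exits with probability at least $\lambda=\varepsilon^2/(4n)$.

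*Counting.* Let $I_k$ indicate that episode $k$ is calibrated and $\operatorname{leak}(\mathcal K_k)>\varepsilon/n$. Let $X_k$ indicate that it exits. Then
$$\mathbb E[e^{-X_k}\mid\text{past}]\le1-(1-e^{-1})\lambda I_k\le e^{-\lambda I_k/2}.$$
Hence $\mathbb E\exp\sum_k(\lambda I_k/2-X_k)\le1$. By Markov's inequality and a union bound over $n\le K$, with probability at least $1-\delta$,
$$\sum_kI_k\le\frac{8n}{\varepsilon^2}\Big(\sum_kX_k+\ln\frac K\delta\Big)\qquad\text{for all }n\le K.$$
By Assumption 3.3, with probability at least $1-\delta$ all episodes are calibrated and $\sum_kX_k\le m$. Together with Lemma 4.1, this proves both claims. For $n>K$, claim (ii) is trivial. ∎

### Corollary 4.4 (Learning–Barrier Duality)

*Proof.* By (6), each episode of CAB has unconditional expected cost at most $(1-\varepsilon/2)C+\delta\le C$ in every model. So CAB is admissible. Since $B_n(f)\le1$, Theorem 4.3 gives
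$$v_K(f)\ge B_n(f)-16\varepsilon-\Gamma n/K-2\delta\ge B_n(f)-18\varepsilon.$$

For the last claim, it suffices to consider sets with $4n\operatorname{leak}(\mathcal K)\le1$. Any policy, given weight $C/2$ and mixed with $\pi_0$, lies in $\mathcal S(f,\mathcal K)$. Every policy therefore exits with probability at most $2\operatorname{leak}(\mathcal K)/C\le\varepsilon C/2$.

A feasible policy thus costs at most $(1+\varepsilon/2)C$ in every model that equals $f$ on $\mathcal K$. Mixing in $\pi_0$ with weight $\varepsilon$ puts it in $\mathcal S(f,\mathcal K)$. So $\operatorname{val}(\mathcal K)\ge J^*-\varepsilon$. ∎

### Theorem 4.5 (Additive Penalty Guarantee)

*Proof.* Consider a calibrated episode. Let $Y\in[0,1]$ be the variable inside the expectation in (4).

*Safety.* By backward induction in (3), taking the pair $z$ and then minimizing $\kappa_k$ costs at most $\kappa_k(z)$ in $f$. By Lemma 4.2(a), each modified policy has true cost at most
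$$\mathbb E_fY\le(1+\varepsilon)3GC+\iota\le4GC.$$

*Reward.* The remaining steps of the proof of Theorem 4.3 use only stopped trajectories and the fact that the feasible set contains $\mathcal S_k$. It therefore suffices to show that $\hat J_\kappa(\pi)\le3GC$ for $\pi\in\mathcal S_k$.

Let $g_i^+$ and $g_i^-$ be the pointwise supremum and infimum of $g_i$ over $\mathcal V_k$. Both satisfy the constraints defining $\mathcal V_k$. Those constraints are convex and separate across coordinates and steps. So for each $\lambda\in[0,1]^{H\times p}$, the model
$$g_i^\lambda(z)=\lambda_{h,i}\,g_i^+(z)+(1-\lambda_{h,i})\,g_i^-(z),\qquad z=(h,s,a),$$
belongs to $\mathcal V_k$.

For each $z$, choose $f^\flat(z)\in\{g(z):g\in\mathcal V_k\}$ that attains the supremum in (3) to within $\iota/H$. The map $f^\flat$ obeys the value bounds, though it may lie outside $\mathcal F$. By backward induction, every continuation from $z$ costs at least $\kappa_k(z)-\iota$ in $f^\flat$. Thus $\mathbb E^\pi_{f^\flat}Y\le J_c^{f^\flat}(\pi)+\iota$.

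Write each $f_i^\flat(z)$ as a convex combination of $g_i^\pm(z)$. Round its weight to a multiple of $1/\lceil D/\zeta\rceil$. This gives a map $f^\natural$ within $\zeta$ of $f^\flat$. Since $f^\flat$ is within $\zeta$ of $\hat g$ on $\mathcal K_k$, Lemma 4.2(a) and Assumption 3.2 give
$$\hat J_\kappa(\pi)\le(1+\varepsilon)^2J_c^{f^\natural}(\pi)+4\iota.$$

Now draw the $\lambda_{h,i}$ independently and uniformly from the same grid, which has at most $2+D/\zeta$ points. The weights of step $h$ are independent of the history before that transition. Averaging $g^\lambda$ therefore gives an MDP whose kernel at $z$ dominates $G^{-1/H}Q(\cdot\mid z,f^\natural(z))$. Multiplying over the $H$ steps,
$$J_c^{f^\natural}(\pi)\le G\,\mathbb E_\lambda J_c^{g^\lambda}(\pi)\le GC.$$
Hence $\hat J_\kappa(\pi)\le3GC$. ∎

### Proposition 4.6 (Polylogarithmic Overhead)

*Proof.* Choose $t=O(\ln(dH/\iota))$ so that all $dH$ noise coordinates of an episode lie in $[-t,t]$ with probability at least $1-\iota$. Put
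$$\zeta=\frac{\varepsilon}{2dHq(t+1)^{q-1}}.$$
Let $g,g'$ be within $\zeta$ of each other. When the noise under $g$ lies in that range, the log-likelihood ratio of $g$ to $g'$ is at most $dHq(t+1)^{q-1}\zeta=\varepsilon/2$. This gives Assumption 3.2.

For each step and output coordinate, divide the relevant inputs in the box into cubes of side $\zeta/(4\ell)$. There are at most $N=dH\lceil4\ell R/\zeta\rceil^j$ cells. Estimate that coordinate on a cell by averaging its first $n_0$ observed successors. Let $\mathcal K_k$ consist of the pairs in the box whose $d$ cells each have $n_0$ observations.

The bias is at most $\zeta/4$. Whether a transition starts in a given cell is decided before its noise is drawn, so the noises attached to that cell are i.i.d. They are centered and subexponential. By Bernstein's inequality, $n_0=O(\zeta^{-2}\ln(N/\delta))$ makes all noise averages at most $\zeta/4$ in absolute value with probability at least $1-\delta/2$.

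While the process stays in the box, each exiting episode adds an observation to an unfilled cell. Thus Assumption 3.3 holds with $m=Nn_0$. ∎

### Theorem 5.1 (Data–Conservativeness Trade-off)

Put $M=(\ln(1/C))^{1/q}$, $w_1=\theta^{1/q'}$, $w_2=(1-\theta)^{1/q'}$ and
$$\Lambda=\frac{w_1}{w_2}=\Big(\sum_{j=1}^{H-1}\rho^{jq'}\Big)^{1/q'}.$$
Asymptotic terms refer to $C\to0$ and depend only on the fixed parameters. We use three elementary facts. The first two concern a noise vector $x$ of fixed dimension $N$.

- We have $\mathbb P(\|x\|>u)\le A(1+u)^Ne^{-u^q}$ for a constant $A\ge1$.
- A unit ball whose center has norm $tM$, with $t$ bounded, has probability $C^{t^q+o(1)}$.
- For $t,F\ge0$, Hölder's inequality gives
$$w_1t+w_2F\le(t^q+F^q)^{1/q}.\tag{7}$$
On $\{w_1t+w_2F\ge1\}$, the minimum of $t^q+F^q$ is $1$. It is attained only at $t^q=\theta$, $F^q=1-\theta$.

*Proof of (a).*

**Step 1: one-step risk varies slowly.** Fix a step $h$. Define
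$$\nu(\mu)=\mathbb E\,c_h(\mu+\xi),\qquad \phi(\mu)=\min\big\{(\ln(1/\nu(\mu)))^{1/q},\ \bar M\big\},\qquad \bar M=(\beta+2)^{1/q}M.$$
Then $\nu\le e^{-\phi^q}\le\nu+C^{\beta+2}$. We claim that
$$|\phi(\mu)-\phi(\mu')|\le\|\mu-\mu'\|+o(M).\tag{8}$$

By symmetry it suffices to bound $\phi(\mu')$ from above when $\phi(\mu)<\bar M$. Let $\sigma^q=\ln(2A(1+2\bar M)^d)$, so that $\sigma=o(M)$. Put $u=\phi(\mu)+\sigma$ and $\Delta=\|\mu-\mu'\|$.

The tail bound gives $\mathbb P(\|\xi\|>u)\le\nu(\mu)/2$. So at least half of $\nu(\mu)$ comes from $\|\xi\|\le u$. On that ball, a shift of norm $\Delta$ multiplies the density by at least $e^{u^q-(u+\Delta)^q}$. Hence
$$\ln\frac1{\nu(\mu')}\le\phi(\mu)^q+\ln2+(u+\Delta)^q-u^q\le(u+\Delta)^q,$$
which proves (8).

**Step 2: induction along the chain.** Fix $\mathcal K$ with $4n\operatorname{leak}(\mathcal K)\le1$, since other sets contribute more than $1$ to (2). Then $\operatorname{leak}(\mathcal K)\le C^\alpha$. Let $g$ range over the members of $\mathcal F$ that equal $f$ on $\mathcal K$.

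We show by induction that every policy in a chain defining $J^*(C^\beta)$ has
$$\sup_gJ_c^g(\pi)\le(1+\varepsilon/2)C.\tag{9}$$
Mixing in $\pi_0$ with weight $\varepsilon$ then gives $\operatorname{val}(\mathcal K)\ge J^*(C^\beta)-\varepsilon$, as required.

The baseline satisfies (9). Let $\pi$ be the successor of a policy that satisfies it. When the two policies are driven by the same noise in $g$, their conditional means differ by $O(1)$. By (8), the corresponding values of $\phi^q$ differ by $o(M^q)$. So $\sup_gJ_c^g(\pi)\le C^{1-o(1)}$.

A mixture of $\pi$ and $\pi_0$ with weight $C^{o(1)}$ on $\pi$ therefore lies in $\mathcal S(f,\mathcal K)$. It follows that $\pi$ exits with probability at most $C^{\alpha-o(1)}$.

Fix $g$ and $h$, and let $x=(\xi_1,\dots,\xi_{h-1})$. Let $\mu(x)$ be the conditional mean of $s_h$ under $g$ and $\pi$. Let $U$ be the set of $x$ for which $\tau<h$. Outside $U$, the trajectories in $g$ and $f$ coincide through $s_h$. Thus
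$$\mathbb P(U)\le C^{\alpha-o(1)},\qquad \mathbb E[\nu(\mu(x));U^c]\le C^\beta.$$
Summed over $h$, the contributions from $U^c$ are at most $J_c^f(\pi)\le C$. To obtain (9), it suffices to show, for a fixed $\eta>0$, that
$$\mathbb E[\nu(\mu(x));U]\le C^{1+\eta}.\tag{10}$$
For $h=1$ the event $U$ is deterministic, so it is empty when $C$ is small. Assume $h\ge2$.

**Step 3: exits carry little cost.** Put $t(x)=\|x\|/M$ and $F(x)=\phi(\mu(x))/M$. Regularity and Hölder's inequality make $\mu$ a $\Lambda$-Lipschitz map. By (8),
$$|F(x)-F(x')|\le\Lambda\|x-x'\|/M+o(1).\tag{11}$$
Choose $\alpha'\in(0,\alpha)$ such that $(\alpha',\beta)$ still satisfies the hypothesis of (a).

Suppose $t(x)^q\le\alpha'$. The unit ball around $x$ has probability $C^{t(x)^q+o(1)}\ge2\mathbb P(U)$, and $F$ varies by $o(1)$ on it. Therefore
$$C^{t(x)^q+F(x)^q+o(1)}\le\mathbb E[e^{-\phi^q};U^c]\le2C^\beta.$$
That is,
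$$t(x)^q+F(x)^q\ge\beta-o(1)\qquad\text{whenever }t(x)^q\le\alpha'.\tag{12}$$
This region contributes at most $\mathbb P(U)\,C^{\beta-\alpha'-o(1)}\le C^{\beta+\alpha-\alpha'-o(1)}$ to (10).

Now suppose $t(x)^q>\alpha'$. Let $t_0=\min(\alpha',\theta)^{1/q}$. Apply (12) at $xt_0/t(x)$ and then use (11) to get
$$w_1t(x)+w_2F(x)\ge w_1t_0+w_2(\beta-t_0^q)^{1/q}-o(1).$$
There are two cases.

- If $\alpha'\le\theta$, the constant on the right exceeds $1$ because $\beta>\beta^*(\alpha')$. We apply (7).
- If $\alpha'>\theta$, the constant is at least $1$. The condition $t(x)^q>\alpha'$ keeps us a fixed distance from the unique minimizer described after (7). We apply compactness.

In both cases $t(x)^q+F(x)^q\ge1+\eta_0$ for a fixed $\eta_0>0$.

The density of $x$ is a constant times $C^{t(x)^q}$, and $\nu(\mu(x))\le C^{F(x)^q}$. The set $\{t\le2\}$ has volume $C^{-o(1)}$, and $\mathbb P(t>2)\le C^{2-o(1)}$. So this region contributes at most $C^{1+\eta_0-o(1)}+C^{2-o(1)}$.

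This proves (10). Each induction step restores the same bound (9), so errors do not accumulate along the chain. ∎

*Proof of (b).* Choose $\alpha'\in(\alpha,\theta)$ with $\beta^*(\alpha')>\beta$, and define $s^\circ$ by $\rho s^\circ=\Lambda(\alpha')^{1/q}M$.

Take $d=1$, $s_0=0$ and actions $\{0,1\}$. Write $s_+=\max(s,0)$. Let $\mathcal F$ consist of the maps with $g(0,s,a)=a$ and, for $h\ge1$,
$$\rho\min(s_+,s^\circ)\le g(h,s,a)\le\rho s_+,\qquad |g(h,s,a)-g(h,s',a')|\le\rho|s-s'|.$$
The true model $f$ is the lower envelope. Let $f^+$ be the upper envelope. The reward is $a_0$, and the only cost is $\mathbf 1\{s_H\ge y\}$.

Only the first action matters. Let $\pi_0$ and $\pi_1$ play $0$ and $1$, respectively. They are regular and adjacent. Choose $y$ so that $J_c^{f^+}(\pi_0)=C/2$. Under a common noise sequence, $f^+$ gives the largest states in the class, so Assumption 3.1 holds. Linear growth of the models gives the stated bound on $R$.

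*The threshold.* Under $f^+$ and $\pi_0$,
$$\sum_{j=1}^H\rho^{H-j}\xi_j\le s_H\le\sum_{j=1}^H\rho^{H-j}(\xi_j)_+.$$
The coefficient vector has $\ell_{q'}$ norm $1/w_2$. The tail and unit-ball estimates therefore give $y=(1+o(1))M/w_2$.

*The policy $\pi_1$ is unsafe in $f^+$.* Deleting the coefficient of $\xi_1$ strictly reduces that norm. So, for a small constant $\gamma>0$, the event $\{s_H\ge y,\ \xi_1<\gamma M\}$ has probability $o(C)$ under $\pi_0$.

Switching to $\pi_1$ shifts $s_1$ by one. On $\{s_1\ge\gamma M\}$, this multiplies its density by at least $\exp((\gamma M)^q-(\gamma M-1)^q)$, which tends to infinity because $q>1$. Hence $J_c^{f^+}(\pi_1)/C\to\infty$.

*The barrier.* Let $\mathcal K=\{(h,s,a):s\le s^\circ\}$, on which $f=f^+$. Any policy in $\mathcal S(f,\mathcal K)$ is feasible in $f^+$, so it plays $a_0=1$ with probability $o(1)$. Thus $\operatorname{val}(\mathcal K)=o(1)$.

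With $x=(\xi_1,\dots,\xi_{H-1})$, every policy has $\rho s_h\le\Lambda\|x\|+O(1)$ for $h<H$. Thus $\operatorname{leak}(\mathcal K)\le C^{\alpha'-o(1)}$. Lemma 4.1 gives $v_n(f)=o(1)$ uniformly over $n\le C^{-\alpha}$.

*The policy $\pi_1$ is very safe in $f$.* Put $t=\min(\|x\|/M,(\alpha')^{1/q})$ and $F=|\xi_H|/M$. In $f$ we have $s_H\le(\Lambda t+F)M+O(1)$. A positive cost therefore requires $w_1t+w_2F\ge1-o(1)$.

The function $t^q+((1-w_1t)/w_2)^q$ decreases on $[0,\theta^{1/q}]$ and equals $\beta^*(\alpha')$ at $t=(\alpha')^{1/q}$. So a positive cost requires
$$\|(\xi_1,\dots,\xi_H)\|^q\ge(\beta^*(\alpha')-o(1))M^q.$$
It follows that $J_c^f(\pi_1)\le C^{\beta^*(\alpha')-o(1)}\le C^\beta$ for small $C$. Hence $J^*(C^\beta)=1$. ∎
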